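\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\AB}{\mathcal{A}_{\mathcal{B}}}
\newcommand{\Zs}{\mathbb{Z}^*}

\title[Spectral approximation by the Schwarz lemma]
{Uniform approximation of the spectrum of some dissipative systems by the Schwarz lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{47A58 (47A55, 65L15)}
\keywords{Spectral abscissa, Galerkin method, Schur complement, Schwarz lemma.}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Ammari and Castro on the uniform Galerkin approximation of the eigenvalues of $\cA_0-\cB$. Here $\cB$ is bounded, and $\cA_0$ is skew-adjoint with compact resolvent and simple eigenvalues more than $2\|\cB\|$ apart. An exact eigenvalue and its approximation are two values of one bounded holomorphic function, so the Schwarz lemma controls their difference. Once the $r$ outermost discrete eigenvalues at each end are discarded, the error is at most $2\|\cB\|/(2r+1)$. The Riesz basis hypothesis and the off-diagonal decay hypothesis of the original theorem are not needed.
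\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{intro}

The best decay rate of a linear dissipative system is the infimum of the exponents $\omega$ for which its semigroup has norm $O(e^{\omega t})$. For several one-dimensional models it equals the spectral abscissa of the generator. Examples are the string with a damping of bounded variation \cite{CZ} and the damped hinged beam \cite{ADZ}. For waves in higher dimension, the abscissa is one of the two terms in Lebeau's formula for the rate \cite{Le}.

Every eigenvalue enters the abscissa, so one wants a numerical method that is accurate for as many eigenvalues as possible. Finite differences and finite elements distort the upper part of the spectrum (see \cite{IZ}). An alternative, which goes back to Osborn \cite{Os}, is to project on the first eigenvectors of the undamped operator $\cA_0$. For a bounded damping $\cB$, Ammari and Castro \cite[Theorem 3.1]{AC} showed that this method attains any prescribed accuracy after discarding a number of eigenvalues that does not depend on the dimension. Their main assumptions are that the spectral gaps of $\cA_0$ exceed $2\|\cB\|$, that the damped eigenvectors form a Riesz basis, and that the matrix of $\cB$ decays away from its diagonal.

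The only earlier proof that we know is the one in \cite{AC}. It starts by localizing the eigenvalues in discs, by a perturbation argument quoted from \cite{Os}. The Riesz basis then bounds the error by a residual, as in the Bauer--Fike theorem \cite{BF}. Finally the residual is split at an intermediate frequency. One part is controlled by a decay estimate for the discrete eigenvectors, and the other by the decay of the matrix of $\cB$.

We replace all of this by the study of one scalar equation. Multiply the high-frequency part of the resolvent of $\cA_0$ by a complex number $w$, so that $w=1$ gives the exact problem and $w=0$ gives the discrete one. Under the gap condition, an eigenvalue far from the cutoff stays in a disc of radius $\|\cB\|$ while $w$ ranges over a large disc. By the Schwarz lemma it can hardly move between $w=0$ and $w=1$. The proof takes about a page and includes the localization. It uses neither the Riesz basis nor the decay of $\cB$, and it gives an explicit error bound.

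The tools are classical. The scalar equation is a Schur complement, or Feshbach, reduction. Dusson, Sigal and Stamm use such reductions for explicit perturbation bounds \cite{DSS1} and for Fourier discretizations \cite{DSS2} of self-adjoint operators. Our Step 2 is the usual proof that a linear fractional transformation built from a contraction preserves contractions (see Redheffer \cite{Re}). Estimating an eigenvalue that is analytic in a parameter and confined to a disc is a standard device \cite[Chapter II, \S 3]{Ka}. What we add is the choice of the parameter $w$, which lets these tools measure the truncation error uniformly.

Section \ref{setting} fixes the notation. Section \ref{main} contains the theorem, its comparison with \cite{AC}, two corollaries and the proof. Section \ref{appl} evaluates the bound for the wave and beam equations.

\section{Abstract setting}\label{setting}

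Let $\cH$ be a complex Hilbert space, with inner product linear in the first variable, and write $\Zs=\mathbb{Z}\setminus\{0\}$. Throughout, $\cA_0$ is a skew-adjoint operator on $\cH$ with compact resolvent, and $\{V_k\}_{k\in\Zs}$ is an orthonormal basis with
$$
\cA_0V_k=\lambda_kV_k,\qquad \lambda_k\in i\mathbb{R}.
$$
Thus $Y=\sum y_kV_k$ belongs to $\mathcal{D}(\cA_0)$ exactly when $\sum|\lambda_ky_k|^2<\infty$. For a bounded operator $\cB$ on $\cH$ we put
$$
\AB=\cA_0-\cB,\qquad \mathcal{D}(\AB)=\mathcal{D}(\cA_0),\qquad b=\|\cB\|.
$$
The resolvent of $\AB$ is also compact, so its spectrum consists of eigenvalues. The supremum of their real parts is the spectral abscissa $\mu(\AB)$.

The systems of \cite{AC} are the following special case. One takes a positive self-adjoint operator $A$ with compact inverse on a Hilbert space $H$, with simple eigenvalues $\mu_1<\mu_2<\cdots$, and sets
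\begin{equation}\label{second}
\cH=\mathcal{D}(A^{1/2})\times H,\qquad
\cA_0=\begin{pmatrix}0&I\\-A&0\end{pmatrix},\qquad
\lambda_{\pm n}=\pm i\sqrt{\mu_n}.
\end{equation}
It is also assumed there that $\cB\geq0$, meaning $\langle\cB Y,Y\rangle\geq0$ for all $Y\in\cH$. We assume this only where we say so.

\section{Approximation of the spectrum}\label{main}

For $N\geq1$, let $P^N$ be the orthogonal projection onto $\cH^N=\operatorname{span}\{V_k:|k|\leq N\}$. The discrete operator is $P^N\AB$, always regarded as acting on $\cH^N$. All indices of eigenvalues lie in $\Zs$. For $|p|\leq N$, the distance from $\lambda_p$ to the omitted frequencies is
$$
d_p^N=\min_{|j|>N}|\lambda_j-\lambda_p|.
$$

\begin{theorem}\label{thm}
Suppose that
\begin{itemize}
\item[H1-] the eigenvalues $\lambda_k$ are simple and numbered by increasing imaginary part;
\item[H2-] any two consecutive eigenvalues of $\cA_0$ are more than $2b$ apart.
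\end{itemize}
Then each of the disjoint discs $C_k=\{z:|z-\lambda_k|\leq b\}$ contains exactly one eigenvalue $\nu_k$ of $\AB$ and, if $|k|\leq N$, exactly one eigenvalue $\eta_k^N$ of $P^N\AB$. These operators have no other eigenvalues, their eigenspaces are one-dimensional, and
\begin{equation}\label{bound}
|\nu_p-\eta_p^N|\leq\frac{2b^2}{d_p^N-b}\leq\frac{2b}{2(N-|p|)+1},
\qquad |p|\leq N.
\end{equation}
In particular, if $\varepsilon>0$ and $r$ is a positive integer with $r\geq b/(2\varepsilon)$, then for every $N>r$
\begin{equation}\label{ac}
\min_j|\eta_p^N-\nu_j|\leq2\varepsilon
\quad\text{and}\quad
\min_j|\eta_j^N-\nu_p|\leq2\varepsilon,
\qquad |p|\leq N-r.
\end{equation}
\end{theorem}

\begin{remark}
The estimates \eqref{ac} are the conclusion of \cite[Theorem 3.1]{AC}. The numbering is the same as there: by increasing imaginary part, with $\nu_k$ and $\eta_k^N$ next to $\lambda_k$ (see \cite[(3.11)]{AC}). That theorem has three further hypotheses:
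\begin{itemize}
\item[H3-] $b\leq|\lambda_1|$;
\item[H4-] $\cH$ has a Riesz basis of eigenvectors of $\AB$;
\item[H5-] $\sup_{p\geq1}\max_{|i|\leq p}\sum_{|j|\geq p+s}|\langle\cB V_i,V_j\rangle|^2\to0$ as $s\to\infty$.
\end{itemize}
In H2 we count $\lambda_{-1}$ and $\lambda_1$ as consecutive. If the gap hypothesis of \cite{AC} is read as omitting this pair, H3 still gives $|\lambda_1-\lambda_{-1}|\geq2b$. Since $\cB\geq0$ in \cite{AC}, the case of equality is covered by the next corollary.
\end{remark}

\begin{corollary}\label{pos}
Assume H1 and $\cB\geq0$, and suppose that consecutive eigenvalues of $\cA_0$ are more than $b$ apart. Then the conclusions of Theorem \ref{thm} hold with $b/2$ in place of $b$ and with the discs centered at $\lambda_k-b/2$. In particular,
\begin{equation}\label{boundpos}
|\nu_p-\eta_p^N|\leq\frac{b^2}{2d_p^N-b},\qquad |p|\leq N.
\end{equation}
\end{corollary}

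\begin{proof}
The operator $\cB$ is self-adjoint and $b\in\sigma(\cB)\subset[0,b]$, so $\cB-\frac b2I$ has norm $b/2$. Apply Theorem \ref{thm} to this operator and translate both spectra by $-b/2$.
\end{proof}

\begin{remark}
The order $b^2/d_p^N$ cannot be improved in general. In the setting \eqref{second}, let $b>0$ satisfy H2, let $1\leq p\leq N$, and take
$$
\cB Y=\tfrac b2\,\langle Y,V_p+V_{N+1}\rangle\,(V_p+V_{N+1}).
$$
Then $\cB\geq0$, $\|\cB\|=b$ and $\eta_p^N=\lambda_p-b/2$. With $d=d_p^N$ we have $\lambda_{N+1}=\lambda_p+id$. Diagonalizing $\AB$ on the span of $V_p$ and $V_{N+1}$ gives
$$
|\nu_p-\eta_p^N|=\tfrac12\big(d-\sqrt{d^2-b^2}\big)\geq\frac{b^2}{4d}.
$$
For Hermitian matrices, upper bounds of this order are known as quadratic residual bounds (see \cite{LL}).
\end{remark}

For $N>r$, write $\mu_r(P^N\AB)=\max_{|k|\leq N-r}\operatorname{Re}\eta_k^N$. We also recover the conclusion of \cite[Corollary 3.4]{AC}, without its assumption on the asymptotics of $\operatorname{Re}\nu_k$.

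\begin{corollary}\label{abscissa}
Assume H1 and H2. Let $\varepsilon>0$ and let $r\geq2b/\varepsilon$ be a positive integer. Then $|\mu(\AB)-\mu_r(P^N\AB)|\leq\varepsilon$ for all sufficiently large $N$.
\end{corollary}

\begin{proof}
The numbers $s_n=\max_{|k|\leq n}\operatorname{Re}\nu_k$ increase to $\mu(\AB)\leq b$. By \eqref{bound}, we have $|\mu_r(P^N\AB)-s_{N-r}|\leq b/r\leq\varepsilon/2$.
\end{proof}

We now turn to the theorem itself.

\begin{proof}[Proof of Theorem \ref{thm}]
Fix $p$ and $N\geq|p|$, and write $d=d_p^N$. By H2 we can choose $\rho>b$, as close to $b$ as we like, such that $|\lambda_j-\lambda_p|>2\rho$ for all $j\neq p$. Put
$$
R=\frac{d-\rho}{\rho}>1,\qquad
K=\{(z,w)\in\mathbb{C}^2:\ |z-\lambda_p|\leq\rho,\ |w|\leq R\}.
$$

\medskip

{\bf Step 1.} One equation for both problems. Define a diagonal operator $G=G(z,w)$ by
$$
GV_p=0,\qquad
GV_j=\frac{V_j}{\lambda_j-z}\quad(|j|\leq N,\ j\neq p),\qquad
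GV_j=\frac{w\,V_j}{\lambda_j-z}\quad(|j|>N).
$$
It is affine in $w$, and holomorphic in operator norm for $|z-\lambda_p|<2\rho$. On $K$ we have $|\lambda_j-z|\geq\rho$ for $j\neq p$, and $|\lambda_j-z|\geq d-\rho=R\rho$ for $|j|>N$. Hence $b\|G\|\leq b/\rho<1$ on $K$. By the Neumann series,
$$
X(z,w)=(I-G\cB)^{-1}V_p
\qquad\text{and}\qquad
F(z,w)=\langle\cB X(z,w),V_p\rangle
$$
are holomorphic in a neighborhood of $K$. The range of $G$ is orthogonal to $V_p$, so $\langle X,V_p\rangle=1$.

Let $|z-\lambda_p|\leq\rho$. A vector $Y=\sum y_jV_j\in\cH$ lies in $\ker(\AB-z)$ if and only if
\begin{equation}\label{coord}
(\lambda_j-z)\,y_j=\langle\cB Y,V_j\rangle
\end{equation}
for all $j$; these equations themselves force $Y\in\mathcal{D}(\cA_0)$. It lies in $\ker(P^N\AB-z)$ if and only if \eqref{coord} holds for $|j|\leq N$ and $y_j=0$ for $|j|>N$. Take $w=1$ in the first case and $w=0$ in the second. In both cases the conditions with $j\neq p$ say that $Y=y_pV_p+G\cB Y$, that is, $Y=y_pX(z,w)$. For $Y\neq0$, the remaining condition $j=p$ then reads
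\begin{equation}\label{scalar}
z-\lambda_p+F(z,w)=0.
\end{equation}
So the eigenvalues of $\AB$ and of $P^N\AB$ in $|z-\lambda_p|\leq\rho$ are the roots of \eqref{scalar} for $w=1$ and $w=0$ respectively, and each eigenspace is spanned by $X(z,w)$.

\medskip

{\bf Step 2.} The bound $|F|\leq b$ on $K$. Put $Z=\cB X$, so that $F=\langle Z,V_p\rangle$. Since $GV_p=0$, we have the orthogonal decomposition $X=V_p+G(Z-FV_p)$. As $b\|G\|\leq1$,
$$
\|Z\|^2\leq b^2\|X\|^2\leq b^2+\|Z-FV_p\|^2=b^2+\|Z\|^2-|F|^2.
$$
Therefore $|F|\leq b$.

\medskip

{\bf Step 3.} The Schwarz lemma. Let $|w|<R$. On the circle $|z-\lambda_p|=\rho$ we have $|F|\leq b<\rho$. By Rouch\'e's theorem, \eqref{scalar} has exactly one root $\zeta(w)$ in $|z-\lambda_p|\leq\rho$, and this root is simple. By the implicit function theorem and uniqueness, $\zeta$ is holomorphic in $|w|<R$. It takes its values in $C_p$, because $|\zeta(w)-\lambda_p|=|F(\zeta(w),w)|\leq b$. By Step 1, the only eigenvalues of the two operators in $C_p$ are, respectively,
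$$
\nu_p=\zeta(1)\qquad\text{and}\qquad\eta_p^N=\zeta(0).
$$
The function $\zeta(w)-\zeta(0)$ vanishes at $0$ and is bounded by $2b$ in $|w|<R$. The Schwarz lemma gives
$$
|\nu_p-\eta_p^N|\leq\frac{2b}{R}=\frac{2b\rho}{d-\rho}.
$$
Letting $\rho\downarrow b$ yields the first inequality in \eqref{bound}. At least $N-|p|+1$ gaps separate $\lambda_p$ from any $\lambda_j$ with $|j|>N$, so $d>2b(N-|p|+1)$. This yields the second inequality, and \eqref{ac} follows by taking $j=p$.

Finally, let $Y$ be a unit eigenvector of either operator, with eigenvalue $z$. By \eqref{coord}, $\sum|\lambda_j-z|^2|y_j|^2\leq b^2$. Hence $z\in C_j$ for some $j$ with $y_j\neq0$, so there are no other eigenvalues.
\end{proof}

\section{Two applications}\label{appl}

Let $a\in L^\infty(0,1)$ be non-negative and put $\alpha=\|a\|_{L^\infty}$. The equation $\partial_t^2u+Au+2a\,\partial_tu=0$ in $H=L^2(0,1)$ fits the setting \eqref{second}, with $\cB[u,v]=[0,2av]$. Thus $\cB\geq0$ and $b=2\alpha$.

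\subsection{Damped wave equation}
For $A=-d^2/dx^2$ with Dirichlet conditions, $\lambda_{\pm n}=\pm in\pi$ and $d_p^N=\pi(N+1-|p|)$. If $\alpha<\pi/2$, Corollary \ref{pos} gives
$$
\max_{|p|\leq N-r}|\nu_p-\eta_p^N|\leq\frac{2\alpha^2}{(r+1)\pi-\alpha},
\qquad 0\leq r<N.
$$
No regularity of $a$ is required.

\subsection{Damped Euler--Bernoulli beam equation}
For $A=d^4/dx^4$ with hinged ends, $\lambda_{\pm n}=\pm in^2\pi^2$. The smallest gap is $2\pi^2$, and $d_p^N\geq(2N+1)\pi^2$. If $\alpha<\pi^2$, Corollary \ref{pos} gives
$$
\max_{|p|\leq N}|\nu_p-\eta_p^N|\leq\frac{2\alpha^2}{(2N+1)\pi^2-\alpha}.
$$
In this case the error tends to zero uniformly over all $2N$ discrete eigenvalues, and none has to be discarded.

\section{Conclusions}

When the eigenvalues of $\cA_0$ are simple and more than $2\|\cB\|$ apart, the uniform convergence theorem of \cite{AC} follows from Rouch\'e's theorem and the Schwarz lemma. The number of eigenvalues to discard can be chosen from $\|\cB\|$ and the tolerance alone. The argument does not say how large $N$ must be in Corollary \ref{abscissa}, since that depends on the high frequencies of $\AB$.

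\end{document}
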